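# A Short Convergence Proof for the FDLS Localization and Synchronization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fast Dual Localization and Synchronization (FDLS) algorithm of Gur, Amar and Sabach estimates the position and clock offset of a source from times of arrival. Its authors showed that a bounded sequence of iterates that stays away from the sensors converges to a critical point of the maximum-likelihood objective. We give a short proof of this theorem, for nonnegative arrival times and non-collinear geometry. It quotes only the FISTA rate and the classical Łojasiewicz inequality for analytic functions. The proof also shows that bounded sequences converge without any separation from the sensors, and that the limit is critical whenever it is not a sensor. Two examples show that neither the sign condition nor the exception at the sensors can be omitted.

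**Keywords:** Time-of-Arrival; localization and synchronization; majorization-minimization; Łojasiewicz inequality; convergence of iterates

## 1 Introduction

In asynchronous Time-of-Arrival (ToA) localization, $N\ge2$ sensors at distinct known positions $p_1,\dots,p_N\in\mathbb R^n$ record the times $t_1,\dots,t_N$ at which a signal reaches them. The position $s$ of the source and the offset $T$ of its clock are unknown. With unit propagation speed and i.i.d. Gaussian noise, maximum-likelihood estimation leads to

$$\min_{s\in\mathbb R^n,\;T\in\mathbb R}\quad F(s,T)\equiv\frac12\sum_{i=1}^N\big(\|s-p_i\|+T-t_i\big)^2. \tag{1}$$

Gur, Amar and Sabach [7] introduced FDLS for this non-convex and non-smooth problem. Each iteration builds a convex upper model of the objective and applies finitely many accelerated projected gradient (FISTA) steps to the dual of the model. Their main result, [7, Theorem 1], is that bounded FDLS sequences converge to critical points, that is, points where the limiting subdifferential $\partial F$ contains zero. It is proved under a further assumption, stated in their Appendix B, that the iterates eventually keep a fixed distance from the sensors.

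Much of that proof is spent on showing that the inexact output of the inner loop has a small subgradient. This takes a bound on successive FISTA iterates and a chain of estimates on the multipliers of the dual constraints. An abstract convergence theorem is then applied to a function of three blocks of variables, and its conclusion is transferred back to $F$.

We measure progress by the distance from the current iterate to the *exact* minimizer of the model. This has three consequences.

1. The gradient bound takes one line, because the model is tangent to the objective at the current iterate and stationary at its own minimizer. No multipliers or successive inner iterates have to be estimated.

2. The error of the inner loop decays geometrically, so adding one geometric term to the objective gives a strictly decreasing sequence. A telescoping sum then replaces the abstract theorem.

3. Smoothness is needed only near one accumulation point. Convergence therefore follows without the separation assumption.

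Section 2 states the hypotheses, and Section 3 recalls the algorithm. Section 4 proves the theorem from three short statements, which are proved in the appendices. Section 5 credits earlier work, and Section 6 contains the two examples.

## 2 Problem Formulation

Write $d_i=d_i(s)\equiv\|s-p_i\|$ and $t\equiv\sum_i t_i$. As in [7], we take $t>0$. We use two hypotheses.

**(H1)** $t_i\ge0$ for all $i$.

**(H2)** If $N\ge3$, the sensors are not collinear. If $N=2$, no accumulation point of the location estimates $s^k$ lies on the line through the sensors.

Remark 1 below compares these with the setting of [7].

For fixed $s$, the optimal offset is $\mathcal T(s)\equiv\frac1N\sum_i(t_i-d_i)$. Let $\mathcal F(s)\equiv F(s,\mathcal T(s))\ge0$ and $\psi(s)\equiv\frac tN\sum_i d_i$. Expanding the squares gives

$$\mathcal F(s)=\frac{N-1}{2N}\sum_i d_i^2-\frac1N\sum_{i<j}d_id_j-\sum_i t_id_i+\psi(s)+\text{const}. \tag{2}$$

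This function is Lipschitz on bounded sets and real analytic away from the sensors.

Given an estimate $s^k$, define the unit vectors

$$v_i^k=-u_i^k=\frac{s^k-p_i}{\|s^k-p_i\|}\ \text{ if } s^k\ne p_i,\qquad u_i^k=v_i^k=e_1\ \text{ if } s^k=p_i, \tag{3}$$

where $e_1=(1,0,\dots,0)$. The model at $s^k$ is

$$G_k(s)\equiv\mathcal F(s)+\frac1N\sum_{i<j}\Big(d_id_j+\langle u_i^k,s-p_i\rangle\langle v_j^k,s-p_j\rangle\Big)+\sum_i t_i\Big(d_i+\langle u_i^k,s-p_i\rangle\Big).$$

Each bracket is nonnegative by the Cauchy–Schwarz inequality, and vanishes at $s=s^k$. Hence (H1) gives

$$G_k\ge\mathcal F\ \text{ on }\mathbb R^n,\qquad G_k(s^k)=\mathcal F(s^k). \tag{4}$$

On substituting (2), the terms $d_id_j$ and $t_id_i$ cancel, and we obtain

$$G_k(s)=s^TA^ks-\langle z^k,s\rangle+\psi(s)+c_k, \tag{5}$$

where $c_k$ does not depend on $s$ and

$$\begin{aligned}
A^k&\equiv\frac{N-1}2I+\frac1{2N}\sum_{i<j}\big(u_i^k(v_j^k)^T+v_j^k(u_i^k)^T\big),\\
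z^k&\equiv\frac{N-1}N\sum_ip_i+\frac1N\sum_{i<j}\big(\langle p_j,v_j^k\rangle u_i^k+\langle p_i,u_i^k\rangle v_j^k\big)-\sum_it_iu_i^k .
\end{aligned} \tag{6}$$

These are the matrix and the vector of [7, (5)–(6)].

## 3 The FDLS Algorithm

### 3.1 The Dual Problem

Let $Z$ be the compact convex set of all $\zeta=(\zeta_1,\dots,\zeta_N)\in(\mathbb R^n)^N$ with $\|\zeta_i\|\le t/N$ for every $i$. Then

$$\psi(s)=\max_{\zeta\in Z}\sum_i\langle\zeta_i,p_i-s\rangle. \tag{7}$$

The primal recovery map and the dual objective of FDLS are

$$S_k(\zeta)\equiv\frac12(A^k)^{-1}\Big(z^k+\sum_i\zeta_i\Big),\qquad D_k(\zeta)\equiv S_k(\zeta)^TA^kS_k(\zeta)-\sum_i\langle\zeta_i,p_i\rangle. \tag{8}$$

The gradient of $D_k$ with respect to $\zeta_i$ is $S_k(\zeta)-p_i$. When $A^k$ is positive definite, $D_k$ is a convex quadratic whose Hessian has largest eigenvalue $L^k\equiv N/(2\lambda_{\min}(A^k))$.

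### 3.2 The Updates

Let $P_Z$ denote the projection onto $Z$. For arbitrary positive integers $a$ and $r$, the number of inner steps prescribed in [7, (22)] is

$$m_k=a+2^{\lfloor k/r\rfloor}-1. \tag{9}$$

> **Algorithm 1** (FDLS [7]). Choose any $s^0\in\mathbb R^n$ and $\zeta^0\in(\mathbb R^n)^N$. For $k=0,1,2,\dots$:
>
> 1. Form $A^k$ and $z^k$ from (3) and (6). Set $y^0=\xi^0=\zeta^k$ and $\alpha_0=1$.
> 2. For $m=0,\dots,m_k-1$, compute
> $$y^{m+1}=P_Z\Big(\xi^m-\frac1{L^k}\nabla D_k(\xi^m)\Big),\qquad \alpha_{m+1}=\frac{1+\sqrt{1+4\alpha_m^2}}2,$$
> $$\xi^{m+1}=y^{m+1}+\frac{\alpha_m-1}{\alpha_{m+1}}(y^{m+1}-y^m).$$
> 3. Set $\zeta^{k+1}=y^{m_k}$ and $s^{k+1}=S_k(\zeta^{k+1})$.

Saying that a sequence is generated by FDLS presupposes that every $A^k$ is invertible. For $N\ge3$ this follows from (H2). Appendix A proves this, together with the following uniform bound.

**Lemma 1.** *Under (H2), for every bounded FDLS sequence there is $\beta>0$ such that $\beta I\preceq A^k\preceq(N-1)I$ for all $k$.*

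*Remark 1.* We use (H1) only to obtain (4), and (H2) only to obtain Lemma 1. These two facts correspond to inequality (9) and Lemma 1 of [7], on which the original analysis rests, and our proof applies whenever they hold. The sign condition (H1) is not written out in [7], but Example 2 shows that the theorem is false without it. For $N=2$, [7] requires the source to be off the line through the sensors. We read this as a condition on the estimated source, because $A^k$ is singular when $s^k$ lies on that line outside the segment $[p_1,p_2]$, wherever the true source is.

## 4 Convergence Analysis of FDLS

**Theorem 1.** *Under (H1) and (H2), every bounded FDLS sequence $\{s^k\}_{k\ge0}$ has a limit $s^*$. If $s^*$ is not a sensor location, then $(s^*,\mathcal T(s^*))$ is a critical point of $F$.*

Assumption 1 of [7] says that $\liminf_k\min_i\|s^k-p_i\|>0$. It excludes a limit at a sensor, so under that assumption Theorem 1 gives the whole conclusion of [7, Theorem 1].

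We quote two classical results.

**FISTA rate** [3, Theorem 4.4]. Let $D$ be convex with $L$-Lipschitz gradient, and let $\zeta^*$ minimize $D$ over a closed convex set $Z$. The iteration in step 2 of Algorithm 1, applied to $D$ with step $1/L$, $\xi^0=y^0$ and $\alpha_0=1$, satisfies

$$D(y^m)-D(\zeta^*)\le\frac{2L\|y^0-\zeta^*\|^2}{(m+1)^2}\qquad\text{for all } m\ge1. \tag{10}$$

**Łojasiewicz inequality** [10] (see also [1]). If $f$ is real analytic near $s^*$, there are $\theta\in[\frac12,1)$ and $\kappa>0$ such that

$$|f(s)-f(s^*)|^\theta\le\kappa\|\nabla f(s)\|\qquad\text{for all $s$ near $s^*$.} \tag{11}$$

The next two propositions hold under the hypotheses of Theorem 1, with $\beta$ from Lemma 1. They are proved in Appendix B.

**Proposition 1** (Distance to the exact step). *For every $k\ge1$, the model $G_k$ has a minimizer $x^k$ such that*

(i) $G_k(s)\ge G_k(x^k)+\beta\|s-x^k\|^2$ *for all $s$;*

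(ii) $\|s^{k+1}-x^k\|\le\dfrac{2t}{\beta(m_k+1)}$.

**Proposition 2** (Descent of the corrected objective). *Let $q\equiv2^{-1/(2r)}$ and $\delta_k\equiv\big(\|s^k-x^k\|^2+q^{2k}\big)^{1/2}$. There is $M>0$ such that $E_k\equiv\mathcal F(s^k)+Mq^{2k}$ satisfies, for all $k\ge1$,*

$$E_k-E_{k+1}\ge\beta\delta_k^2,\qquad\|s^{k+1}-s^k\|\le(1+4t/\beta)\,\delta_k. \tag{12}$$

*Proof of Theorem 1.* By (12), the positive sequence $E_k$ is strictly decreasing. Therefore $\delta_k\to0$ and $s^{k+1}-s^k\to0$.

Suppose first that every accumulation point is a sensor. Then the bounded sequence approaches the finite set of sensors. Since its steps tend to zero, it converges to one of them, and there is nothing more to prove.

Otherwise, let $s^*$ be an accumulation point that is not a sensor. By continuity, $\Delta_k\equiv E_k-\mathcal F(s^*)$ decreases strictly to $0$. Choose $\rho>0$ so that the closed ball of radius $2\rho$ about $s^*$ contains no sensor and (11) holds on it for $f=\mathcal F$. By (5) and Lemma 1, the gradients $\nabla G_k$ have a common Lipschitz constant $\ell$ on this ball. Set

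$$J\equiv\{k\ge1:\ \|s^k-s^*\|\le\rho,\ \delta_k\le\rho\}.$$

For $k\in J$, both $s^k$ and $x^k$ lie in the ball. The point $s^k$ minimizes $G_k-\mathcal F$ by (4), and $x^k$ minimizes $G_k$. Hence

$$\|\nabla\mathcal F(s^k)\|=\|\nabla G_k(s^k)-\nabla G_k(x^k)\|\le\ell\delta_k. \tag{13}$$

Using the subadditivity of $\tau\mapsto\tau^\theta$, then (11), (13) and $q^{2\theta k}\le q^k\le\delta_k$, we get

$$\Delta_k^\theta\le|\mathcal F(s^k)-\mathcal F(s^*)|^\theta+M^\theta q^{2\theta k}\le(\kappa\ell+M^\theta)\,\delta_k .$$

The concavity of $\tau\mapsto\tau^{1-\theta}$ and (12) now give

$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\frac{\beta\delta_k^2}{\Delta_k^\theta}\ge\frac{(1-\theta)\beta}{\kappa\ell+M^\theta}\,\delta_k\qquad\text{for } k\in J.$$

The left side is positive for every $k\ge1$, and its sum over all $k\ge1$ telescopes. Thus $\sum_{k\in J}\delta_k<\infty$, and so $\sum_{k\in J}\|s^{k+1}-s^k\|<\infty$ by (12).

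Given $\varepsilon\in(0,\rho]$, choose $K\ge1$ with

$$\|s^K-s^*\|<\frac\varepsilon2,\qquad\sum_{k\in J,\;k\ge K}\|s^{k+1}-s^k\|<\frac\varepsilon2,\qquad\sup_{k\ge K}\delta_k\le\rho .$$

If $s^K,\dots,s^k$ are within $\varepsilon$ of $s^*$, then $K,\dots,k\in J$, and the triangle inequality puts $s^{k+1}$ within $\varepsilon$ of $s^*$ as well. By induction, this holds for all $k\ge K$. Hence $s^k\to s^*$, and (13) gives $\nabla\mathcal F(s^*)=0$.

Finally, $F$ is smooth near $(s^*,\mathcal T(s^*))$. At that point $\nabla_TF=0$ by the definition of $\mathcal T$, so the chain rule gives $\nabla_sF=\nabla\mathcal F(s^*)=0$. □

## 5 Existing Work

The proof combines known techniques from three lines of work. Our contribution is to arrange them into a direct argument for FDLS.

**Nested alternating minimization.** The algorithm, its model, the statement of Lemma 1 and the original theorem are due to Gur, Amar and Sabach [7], who refer to their earlier paper [6] for the lower eigenvalue bound. Theirs is the only earlier proof of the theorem that we know. It verifies the conditions of the abstract theorem of Gur, Sabach and Shtern [8], using two primal rates from [4] and a result of Wen, Chen and Pong [13] on successive iterates. None of these results is invoked here. Proposition 1(ii) is a special case of the primal distance estimate of Beck and Teboulle [4], and also appears in [7, Lemma A]. We rederive it from the quadratic form of the dual.

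**Majorization-minimization.** Bolte and Pauwels [5] and Lange, Won, Landeros and Zhou [9] study the convergence of methods that minimize strongly convex upper models exactly. Obtaining a gradient bound from tangency, as in (13), is standard in that setting; see [9]. The models of FDLS are non-smooth and are minimized only approximately. We therefore use tangency locally and account for the error separately.

**Łojasiewicz arguments with errors.** The telescoping and trapping argument is the discrete form of Łojasiewicz's method, as developed by Absil, Mahony and Andrews [1] and by Attouch, Bolte and Svaiter [2]. Adding the tail of an error series to the objective is the device used by Sun, Jiang, Cheng and Zhu [12], and $E_k$ is an instance of it. Qiu, Ma, Li and Milzarek [11] give a related framework for approximate descent. The main theorem of [12] assumes coercivity and that of [11] assumes a globally Lipschitz gradient, and $\mathcal F$ has neither property in general. Because our errors are geometric, the single quantity $\delta_k$ controls the step, the error and its tail, and no general framework is needed.

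## 6 Analysis of the Hypotheses

The following examples are not used in the proof. Both have $n=2$ and the five sensors

$$p_1=0,\qquad p_2=-p_3=Re_1,\qquad p_4=-p_5=Re_2 .$$

**Example 1** (A limit at a sensor need not be critical). Take $R=5$, $(t_1,\dots,t_5)=(0,3,7,5,5)$, $s^0=0$ and $\zeta_i^0=\frac45p_i$. Then $t/N=4$, $u_1^0=e_1$, and $u_i^0=-v_i^0=p_i/5$ for $i\ge2$.

The three terms of $z^0$ in (6) are $0$, $-4e_1$ and $4e_1$, so $S_0(\zeta^0)=0$. A gradient step sends $\zeta_i^0$ to $(\frac45+\frac1{L^0})p_i$, and the projection returns it to $\zeta_i^0$. Hence $\zeta^k=\zeta^0$ and $s^k=0$ for all $k$. Also $\mathcal T(0)=0$.

The first summand of $F$ is $\frac12(\|s\|+T)^2$. Its Lipschitz constant on the $\varepsilon$-ball about the origin is $O(\varepsilon)$, so it is strictly differentiable at the origin with derivative zero. The other summands are smooth there, with residuals $2,-2,0,0$. Thus $\partial F(0,0)=\{(-4e_1,0)\}$, and the limit is not critical.

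**Example 2** (A negative arrival time can prevent convergence). Let $R$ be large. Take $t_1=-(4R+22)/5$ and $t_4=t_5=0$, and choose $t_2=t_3$ so that $t=1/R>0$. Start from $s^0=e_1$ and $\zeta^0=0$. Away from the sensors, the iteration commutes with reflection in the first axis combined with the exchange of sensors 4 and 5. So, as long as no sensor is hit, $s^k$ stays on that axis and $A^k$ is diagonal.

Suppose that $s^k=he_1$ with $\frac12\le|h|\le1$. Put $\sigma=\operatorname{sign}h$ and $\bar d=\frac15\sum_id_i(s^k)$. By (6) and (8),

$$2A^k(s^k-s^{k+1})=\sum_i\big(d_i(s^k)-\bar d-t_i\big)v_i^k-\sum_i\zeta_i^{k+1}, \tag{14}$$

and the last sum has norm at most $1/R$. The first coordinates of the $v_i^k$ are $\sigma,-1,1,\eta,\eta$, where $\eta=h/\sqrt{R^2+h^2}$. Up to errors $O(1/R)$ that are uniform in $h$, we have $A^k_{11}=11/5$ and $\bar d=(4R+|h|)/5$. To the same accuracy, the first coordinate of the right side of (14) is

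$$5h-\bar d(\sigma+2\eta)-t_1\sigma=\frac{16h+22\sigma}5+O(1/R).$$

Therefore $s^{k+1}=h'e_1$ with $h'=\frac3{11}h-\sigma+O(1/R)$. So $-\sigma h'$ is within $O(1/R)$ of $[\frac8{11},\frac{19}{22}]$, and lies in $[\frac12,1]$ for large $R$. The iterates thus alternate between the segments $[\frac12,1]e_1$ and $[-1,-\frac12]e_1$. They are bounded and separated from the sensors, but do not converge.

## 7 Conclusion

Under (H1) and (H2), a bounded FDLS sequence is a majorization-minimization sequence with geometrically small errors. Comparing each iterate with the exact minimizer of its model reduces the convergence theorem to the FISTA rate and one local use of the Łojasiewicz inequality. Separation from the sensors is needed only to guarantee that the limit is critical.

## A Proof of Lemma 1

For a unit vector $h$, (6) gives

$$h^TA^kh=\frac1N\sum_{i<j}\big(1+\langle u_i^k,h\rangle\langle v_j^k,h\rangle\big). \tag{15}$$

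Each summand lies in $[0,2]$. Hence $0\preceq A^k\preceq(N-1)I$, and each $A^k$, being invertible, is positive definite.

Suppose that no $\beta$ exists. Then there are unit vectors $h^k$ and a subsequence along which $(h^k)^TA^kh^k\to0$ and $(s^k,u^k,v^k,h^k)\to(s,u,v,h)$. Every summand in (15) vanishes in the limit. The pairs $(1,j)$ then show that each of the unit vectors $u_1,v_2,\dots,v_N$ equals $\pm h$. In both cases of (3),

$$p_1=s^k+d_1(s^k)u_1^k,\qquad p_j=s^k-d_j(s^k)v_j^k\quad(j\ge2).$$

Passing to the limit puts every sensor on the line $s+\mathbb Rh$ through the accumulation point $s$. This contradicts (H2). □

Applied at a single index $k$, the same argument shows that a singular $A^k$ forces the sensors to be collinear. This gives the invertibility claimed in Section 3 for $N\ge3$.

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $k\ge1$. Let $\zeta^*$ minimize $D_k$ over the compact set $Z$, and set $x^k\equiv S_k(\zeta^*)$. The optimality condition is

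$$\sum_i\langle\zeta_i-\zeta_i^*,x^k-p_i\rangle\ge0\qquad\text{for all }\zeta\in Z. \tag{16}$$

It says that $\zeta^*$ attains the maximum in (7) at $s=x^k$. Consequently, for all $s$,

$$\psi(s)-\psi(x^k)\ge-\Big\langle\sum_i\zeta_i^*,\,s-x^k\Big\rangle=-\langle2A^kx^k-z^k,\,s-x^k\rangle .$$

Adding the expansion about $x^k$ of the quadratic part of (5) yields

$$G_k(s)-G_k(x^k)\ge(s-x^k)^TA^k(s-x^k).$$

With Lemma 1, this proves (i).

Next, expanding the quadratic $D_k$ about $\zeta^*$ gives

$$D_k(\zeta^{k+1})-D_k(\zeta^*)=\sum_i\langle\zeta_i^{k+1}-\zeta_i^*,x^k-p_i\rangle+(s^{k+1}-x^k)^TA^k(s^{k+1}-x^k).$$

The sum is nonnegative by (16). Since $k\ge1$, we have $\zeta^k\in Z$, so $\|\zeta^k-\zeta^*\|^2\le4t^2/N$. Also $2L^k\le N/\beta$. Hence (10) gives

$$\beta\|s^{k+1}-x^k\|^2\le D_k(\zeta^{k+1})-D_k(\zeta^*)\le\frac{4t^2}{\beta(m_k+1)^2},$$

which is (ii). □

*Proof of Proposition 2.* By (9), $m_k+1\ge2^{k/r-1}=\frac12q^{-2k}$. Proposition 1(ii) therefore gives

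$$\|s^{k+1}-x^k\|\le(4t/\beta)\,q^{2k}.$$

Since $q^{2k}\le\delta_k$ and $\|x^k-s^k\|\le\delta_k$, the second inequality in (12) follows.

The same bound shows that $\{x^k\}$ is bounded. As $\mathcal F$ is Lipschitz on bounded sets, there is $C>0$ with $\mathcal F(s^{k+1})\le\mathcal F(x^k)+Cq^{2k}$ for all $k\ge1$. By (4) and Proposition 1(i),

$$\mathcal F(x^k)\le G_k(x^k)\le G_k(s^k)-\beta\|s^k-x^k\|^2=\mathcal F(s^k)-\beta\|s^k-x^k\|^2 .$$

Taking $M\equiv(C+\beta)/(1-q^2)$, we conclude that

$$E_k-E_{k+1}\ge\beta\|s^k-x^k\|^2-Cq^{2k}+M(1-q^2)q^{2k}=\beta\delta_k^2 .\qquad\square$$

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

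[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[4] A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42(1):1–6, 2014.

[5] J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Mathematics of Operations Research*, 41(2):442–465, 2016.

[6] E. Gur, A. Amar, and S. Sabach. Direct, fast and convergent solvers for the non-convex and non-smooth TDoA localization problem. *Digital Signal Processing*, 139:104074, 2023.

[7] E. Gur, A. Amar, and S. Sabach. A dual-based first-order algorithm for ToA asynchronous localization and synchronization. *Signal Processing*, article 109814. All numbering and comments here refer to the manuscript dated March 5, 2024.

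[8] E. Gur, S. Sabach, and S. Shtern. Convergent nested alternating minimization algorithms for nonconvex optimization problems. *Mathematics of Operations Research*, 48(1):53–77, 2023.

[9] K. Lange, J.-H. Won, A. Landeros, and H. Zhou. Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805, 2021.

[10] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris, 1963.

[11] J. Qiu, B. Ma, X. Li, and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273, 2024.

[12] T. Sun, H. Jiang, L. Cheng, and W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072, 2017.

[13] B. Wen, X. Chen, and T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *SIAM Journal on Optimization*, 27(1):124–145, 2017.
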